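# Loss aversion-sensitive dominance as first-order dominance: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the characterization of loss aversion-sensitive dominance due to Firpo, Galvao, Kobus, Parker and Rosa-Dias. Once each of two policies is credited with the losses its rival would cause, the relation becomes a single first-order stochastic dominance comparison. The proof uses no integration by parts and obtains both dominance inequalities at once. It also covers distributions with atoms, for which the original statement needs a small correction. We determine exactly when the correction is needed, and show that the original criteria for partially-identified distributions are unaffected.

> *A penny saved is a penny earned.*
>
> English proverb

## 1 Introduction

A reform usually helps some people and hurts others, and a planner may count the losses more heavily than the gains (Kahneman and Tversky, 1979). Firpo, Galvao, Kobus, Parker and Rosa-Dias (2020), henceforth FGKPR, build an ordering of policies on this idea. One policy is ranked above another by *loss aversion-sensitive dominance* (LASD) if every planner with a non-decreasing, loss-averse value function weakly prefers it. Their main theorem, Theorem 3.1, converts this requirement into two inequalities between distribution functions. Their bounds and statistical tests rest on that conversion.

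This paper makes two contributions. The first is a simpler proof of the theorem. Adopting policy $A$ avoids the losses that policy $B$ would have caused. We therefore pool the outcomes of $A$ with the losses of $B$, counted as gains, and do the same for $B$. The two inequalities of FGKPR turn out to be the negative and positive halves of one first-order stochastic dominance (FOSD) relation between the pooled distributions. The reason is that a loss-averse value function has the form $u(x)-u(\max\{0,-x\})$ with $u$ non-decreasing.

The only earlier proof we know is that of FGKPR. It integrates by parts on each half-line, reflects and regroups the resulting integrals, and then proves necessity by two arguments by contradiction, each with its own piecewise-defined value function. Here one substitution replaces the integral calculations, and one limit replaces both arguments for necessity. The whole proof consists of the proofs of Proposition 2.3 and Theorem 3.1 below, which include the facts about FOSD that are used.

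The second contribution concerns the statement. FGKPR formulate their theorem for all distributions with bounded support, but their inequalities are not always necessary when there are atoms. The remedy is to write $P\{X<-x\}$ in place of $P\{X\le -x\}$. We prove this version with no restriction on atoms, and deduce the original version for every dominating distribution for which it is valid.

Several ingredients are borrowed. On losses, $u$ is the function $v(x)+v(-x)$ whose monotonicity expresses growing aversion to symmetric bets in Kahneman and Tversky (1979); see Vaidanis and Kountouris (2026) for a comparison of such conditions. The two halves of $u'$ appear as weights in the proof of FGKPR, and a similar differencing of ordered marginal utilities underlies the sequential criteria of Atkinson and Bourguignon (1987). The quantile argument for FOSD is classical (Lehmann, 1955), and smoothing indicator functions is a standard device, studied in general by Denuit and Müller (2002). Baucells and Heukamp (2006) give related second-order conditions that incorporate loss aversion. The step we have not seen elsewhere is the exchange of losses between the two policies.

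Section 2 gives the definitions and the representation of value functions. Section 3 states the theorem and its consequences, and Section 4 concludes. Proofs are in the Appendix.

## 2 Loss-averse value functions

Let $\mathscr F$ denote the distribution functions with bounded support. For $k\in\{A,B\}$, the gain or loss under policy $k$ is a random variable $X_k$ with distribution function $F_k\in\mathscr F$. Write
$$F_k^\circ(x)=P\{X_k<x\},\qquad x^-=\max\{0,-x\}.$$
The next two definitions are those of FGKPR.

**Definition 2.1 (Value function).** A *value function* is a differentiable $v:\mathbb R\to\mathbb R$ such that $v(0)=0$, $v'\ge 0$, and $v'(-x)\ge v'(x)$ for all $x>0$. Its social value function is $W(F)=\int v\,\mathrm dF$.

FGKPR also require $v\le0$ on losses and $v\ge0$ on gains, which follows from the first two properties. Nothing below changes if $v$ is defined only on a symmetric interval containing both supports.

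**Definition 2.2 (Loss aversion-sensitive dominance).** $F_A\succeq_{LASD}F_B$ if $W(F_A)\ge W(F_B)$ for every value function.

The two restrictions on $v'$ amount to the monotonicity of one function $u$, related to $v$ by
$$v(x)=u(x)-u(x^-).\tag{1}$$

**Proposition 2.3.**

1. *Every value function satisfies (1) for a non-decreasing $u$, namely $u(x)=v(x)+v(x^-)$.*
2. *If $u$ is non-decreasing and differentiable with $u'(0)=0$, then (1) defines a value function.*

In (1), a loss is first valued by $u$ like any other outcome, and is then charged the value of a gain of the same size. When two policies are compared, a charge against one can equally be entered as a credit to the other.

## 3 Criteria for loss aversion-sensitive dominance

We first suppose that $F_A$ and $F_B$ are known, and then that only bounds on them are available.

### 3.1 The case of point-identified distributions

Toss a fair coin, independently of the outcomes, and set
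$$(Y_A,Y_B)=\begin{cases}(X_A,\;X_B)&\text{on heads},\\ (X_B^-,\;X_A^-)&\text{on tails}.\end{cases}$$
Let $H_k$ be the distribution function of $Y_k$. It depends only on $F_A$ and $F_B$.

**Theorem 3.1.** *For $F_A,F_B\in\mathscr F$, the following statements are equivalent.*

1. *$F_A\succeq_{LASD}F_B$.*
2. *For all $x\ge0$,*
$$F_B^\circ(-x)-F_A^\circ(-x)\ge\max\{0,F_A(x)-F_B(x)\}.\tag{2}$$
3. *For all $x\ge 0$, both*
$$F_A^\circ(-x)\le F_B^\circ(-x)\tag{3}$$
*and*
$$(1-F_A(x))-F_A^\circ(-x)\ge(1-F_B(x))-F_B^\circ(-x).\tag{4}$$
4. *$Y_A$ first-order dominates $Y_B$, that is, $H_A(t)\le H_B(t)$ for all $t\in\mathbb R$.*

Statement 4 is the bridge between the definition and the inequalities. For continuous distributions $F_k^\circ=F_k$, and statements 1–3 are exactly those of FGKPR. They write $F_k$ in place of $F_k^\circ$ for all distributions, so that their criterion is
$$F_B(-x)-F_A(-x)\ge\max\{0,F_A(x)-F_B(x)\}\quad\text{for all }x\ge0,\tag{5}$$
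and their third statement is (5) split into two inequalities. The following example illustrates statement 4 and shows that the distinction matters.

**Example 3.2.** Let $X_A$ be uniform on $\{-1,1\}$ and $X_B$ uniform on $\{-2,2\}$. Then $Y_A$ is uniform on $\{-1,0,1,2\}$ and $Y_B$ is uniform on $\{-2,0,1,2\}$, so $F_A\succeq_{LASD}F_B$. This can also be seen directly, since $v(x)+v(-x)$ is non-increasing for $x\ge0$. At $x=1$, however, (5) reads $0\ge 1/2$.

The failure comes from the atoms of $X_A$ at opposite points, and this is the only way it can occur.

**Corollary 3.3.** *Let $F_A\in\mathscr F$.*

1. *For every $F_B\in\mathscr F$, condition (5) implies $F_A\succeq_{LASD}F_B$.*
2. *The converse holds for every $F_B\in\mathscr F$ if and only if*
$$P\{X_A=x\}\,P\{X_A=-x\}=0\quad\text{for all }x\ge0.\tag{6}$$

The tests of FGKPR assume continuous distributions, so the correction does not alter their null hypothesis.

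**Remark 3.4.** The proof that statement 4 implies $W(F_A)\ge W(F_B)$ uses only (1) and the monotonicity of $u$. It therefore also covers value functions with a kink at zero. An example is the function of Tversky and Kahneman (1992) with equal exponents: $v(x)=x^\alpha$ for $x\ge0$ and $v(x)=-\lambda|x|^\alpha$ for $x<0$, where $0<\alpha\le 1$ and $\lambda>1$.

### 3.2 The case of partially-identified distributions

Suppose that $X_k=Z_k-Z_0$ and that only the marginal distribution functions $G_0,G_A,G_B\in\mathscr F$ of $Z_0,Z_A,Z_B$ are known. The bounds of Makarov (1982) are
$$L_k(x)=\sup_z\{G_k(z)-G_0(z-x)\},\qquad U_k(x)=1+\inf_z\{G_k(z)-G_0(z-x)\}.$$
FGKPR derive their Theorem 3.6 from (5). Its conclusions remain valid as stated, even with atoms.

**Corollary 3.5.** *A sufficient condition for $F_A\succeq_{LASD}F_B$ is*
$$L_B(-x)-U_A(-x)\ge\max\{0,U_A(x)-L_B(x)\}\quad\text{for all }x\ge0,$$
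*and a necessary condition is*
$$U_B(-x)-L_A(-x)\ge\max\{0,L_A(x)-U_B(x)\}\quad\text{for all }x\ge0.$$

## 4 Conclusion

Loss aversion-sensitive dominance is first-order dominance after each policy has been credited with the losses of the other. This observation proves the characterization of FGKPR in a few lines and explains why it has two inequalities, one for each half-line. It also gives the form those inequalities must take when outcomes are discrete or rounded.

## Appendix A: Proof of results

### A.1 Results in Section 2

**Proof of Proposition 2.3.** For part 1, $u=v$ on $[0,\infty)$, so $u(x^-)=v(x^-)$ and (1) holds. The function $u$ is continuous, with $u'(x)=v'(x)\ge0$ for $x>0$ and $u'(x)=v'(x)-v'(-x)\ge0$ for $x<0$. Hence it is non-decreasing.

For part 2, $v(0)=0$, and the one-sided derivatives of $v$ at zero are $u'(0)$ and $2u'(0)$, which both vanish. For $x>0$,
$$v'(-x)=u'(-x)+u'(x)\ge u'(x)=v'(x)\ge0.\qquad\blacksquare$$

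### A.2 Results in Section 3

**Proof of Theorem 3.1.** Whenever (1) holds with $u$ non-decreasing,
$$\begin{aligned}W(F_A)-W(F_B)&=\mathrm E[u(X_A)+u(X_B^-)]-\mathrm E[u(X_B)+u(X_A^-)]\\&=2\big(\mathrm E[u(Y_A)]-\mathrm E[u(Y_B)]\big).\end{aligned}\tag{7}$$

*4 implies 1.* Given a value function, take $u$ from part 1 of Proposition 2.3. Since $H_A\le H_B$, the quantile functions $Q_k(p)=\inf\{t:H_k(t)\ge p\}$ satisfy $Q_A\ge Q_B$. As $\mathrm E[u(Y_k)]=\int_0^1u(Q_k(p))\,\mathrm dp$ and $u$ is non-decreasing, (7) is non-negative.

*1 implies 4.* Fix $t\in\mathbb R$ and a differentiable, non-decreasing $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $u_n(y)=\varphi(n(y-t))$. For large $n$ we have $-nt\notin(0,1)$, so $u_n'(0)=0$. Part 2 of Proposition 2.3 and (7) then give $\mathrm E[u_n(Y_A)]\ge \mathrm E[u_n(Y_B)]$. Since $u_n(y)\to\mathbf 1\{y>t\}$ for every $y$, bounded convergence yields $1-H_A(t)\ge1-H_B(t)$.

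*2, 3 and 4 are equivalent.* Inequality (2) is the conjunction of (3) and (4). The probability $P\{X_k^-\le t\}$ is $0$ for $t<0$ and $1-F_k^\circ(-t)$ for $t\ge0$, so
$$2\big(H_A(t)-H_B(t)\big)=\begin{cases}F_A(t)-F_B(t),&t<0,\\ F_A(t)-F_B(t)+F_A^\circ(-t)-F_B^\circ(-t),&t\ge0.\end{cases}$$
Thus $H_A\le H_B$ on $[0,\infty)$ is (4). On $(-\infty,0)$ it says that $F_A\le F_B$ there, which is equivalent to (3) by taking one-sided limits. $\blacksquare$

**Proof of Corollary 3.3.** For part 1, apply (5) at $x+\epsilon$ and let $\epsilon\searrow0$ to obtain (2).

For part 2, put $D=F_A-F_B$ and $D^\circ=F_A^\circ-F_B^\circ$. Note that $D(y)\le D^\circ(y)$ whenever $X_A$ has no atom at $y$. Assume (6) and $F_A\succeq_{LASD}F_B$, so that by (2),
$$D^\circ(-y)+\max\{0,D(y)\}\le0\quad\text{for all }y\ge0.$$
Fix $x\ge0$. If $X_A$ has no atom at $-x$, taking $y=x$ gives (5) at $x$. Otherwise (6) shows that $x>0$ and that $X_A$ has no atom at $x$. Letting $y\nearrow x$ gives $D(-x)+\max\{0,D^\circ(x)\}\le0$, and (5) at $x$ follows again.

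Now suppose that (6) fails at some $x\ge 0$. Form $F_B$ from $F_A$ by moving a small mass $\delta>0$ from $x$ to $x+1$, and the same mass from $-x$ to $-x-1$. For any value function, with $u$ as in part 1 of Proposition 2.3,
$$W(F_A)-W(F_B)=\delta\big(u(-x)-u(-x-1)\big)\ge0.$$
Hence $F_A\succeq_{LASD}F_B$. But $D(x)=\delta$ and $D(-x)\ge0$, so (5) fails. $\blacksquare$

**Proof of Corollary 3.5.** For all $x$ and $z$,
$$\begin{aligned}G_k(z)-G_0(z-x)&\le P\{Z_k\le z,\ Z_0>z-x\}\le P\{X_k<x\},\\ G_0(z-x)-G_k(z)&\le P\{Z_k>z,\ Z_0\le z-x\}\le P\{X_k>x\}.\end{aligned}$$
Therefore $L_k\le F_k^\circ\le F_k\le U_k$. Substituting these bounds shows that the first condition implies (2), and that (2) implies the second. $\blacksquare$
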